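\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Last-Iterate Rates of Event-triggered Dual Gradient Tracking for Distributed Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered dual gradient tracking allocates resources over an unbalanced directed network while letting agents skip transmissions. For strongly convex costs, Xu, Chen, Shi and Shi bounded the time average of its squared Karush--Kuhn--Tucker (KKT) residual by $O(1/k)$. Their bound assumes summable thresholds, differentiable costs and no local constraints. We prove that the same algorithm, with the same thresholds and a small constant step size, drives the same residual to zero at rate $o(1/k^2)$ at the last iterate. Nonsmooth costs and local constraints are allowed. For any thresholds $e_k$ decreasing to zero, summable or not, the residual is $o(1/k^2)+O(e_{\lfloor k/2\rfloor}^2)$. We also give a finite-time bound whose constant is independent of the number of resources. In this bound the two communication channels behave differently: the squared tracker threshold carries a factor $\log k$, and the squared price threshold does not. Examples that run the actual triggering rule show that the exponent $2$, the price term and the logarithm are all necessary.
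\end{abstract}

\begin{IEEEkeywords}
Directed graphs, distributed resource allocation, event-triggered communication, last-iterate convergence
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} distributed resource allocation (DRA), agents with private costs and capacity limits must jointly meet a total demand. Economic dispatch is the standard example. In a dual method, each agent responds optimally to its own estimate of the resource price. The resulting allocation is optimal once the prices agree and supply equals demand. Since the allocation that is implemented is the current one, it matters how fast these two discrepancies vanish at the last iterate.

\subsection{Related Work}
The first relevant line of work concerns unbalanced digraphs. Zhang, You and Cai~\cite{ddgt} applied the push-pull gradient method~\cite{pushpull,ab} to the dual of the DRA problem. For their distributed dual gradient tracking (DDGT) algorithm, they bounded the time average of the squared KKT residual by $O(1/k)$ when the costs are strongly convex. Non-ergodic rates are known for methods of EXTRA type on undirected graphs~\cite{nos,ptt}. On digraphs, the momentum method of Song et al.~\cite{apd} attains an $O(1/k^2)$ objective gap. Applied to the dual, it gives $O(1/k^2)$ for the squared gradient and the squared primal error, but it communicates at every iteration.

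The second line concerns event-triggered communication. Xu, Chen, Shi and Shi~\cite{xu} introduced ET-DGT, the event-triggered version of DDGT. Their Theorems~1 and~4 recover the averaged $O(1/k)$ bound for non-increasing summable thresholds. The primal statement requires differentiable costs and no local constraints. Such a bound says that the squared residual is summable, and it gives no rate for the current iterate. More recently, Li et al.~\cite{li} analyzed a dynamic trigger on undirected graphs with smooth costs, again through summable errors. To our knowledge, the averaged $O(1/k)$ bound is the best available for event-triggered DRA with general strongly convex costs on digraphs, and also for DDGT itself.

Our analysis draws on ideas from centralized optimization. Exact gradient descent on a smooth convex function has squared gradient norm $O(1/k^2)$~\cite{small}. Using an earlier iterate as the comparison point is a standard device for last-iterate bounds~\cite{sz}. For the objective gap of the subgradient method, Harvey et al.~\cite{harvey} showed that a logarithm is necessary, using a maximum of affine functions that brings in one new coordinate at a time. Our second example follows that pattern. Beretta et al.~\cite{beretta} showed that the logarithm of the subgradient method disappears in fixed dimension. We also view the algorithm as a linear system in feedback with a cocoercive map, as in~\cite{lrp}, and control gradient differences by Bregman divergences, as in~\cite{apd}.

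\subsection{Contributions}
We leave ET-DGT unchanged and improve its guarantees in three ways.
\begin{enumerate}
\item \textbf{A squared rate at the last iterate.} For the thresholds of~\cite{xu}, the squared KKT residual is $o(1/k^2)$, with local constraints and nonsmooth costs (Theorem~\ref{thm:primal}). Zero thresholds are allowed, so this also covers periodic communication. Convergence requires only that the thresholds vanish.
\item \textbf{A dimension-free bound that separates the two channels.} After $T$ iterations with price thresholds $e^x$ and tracker thresholds $e^y$, the squared residual is at most of order $T^{-2}+(e^x)^2+(e^y)^2\log T$ (Theorem~\ref{thm:dual}). Stale prices are therefore less harmful than generic gradient errors of the same size.
\item \textbf{Matching examples.} The exponent of the first term cannot be increased, and the other two terms cannot be reduced in order (Theorems~\ref{thm:ex1} and~\ref{thm:ex2}). The errors in these examples are produced by the triggering rule itself.
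\end{enumerate}
As in~\cite{xu}, the step size must be small. Our bound on it depends only on the network and the strong convexity modulus; we do not claim that it covers every step size admitted in~\cite{xu}. We use the convexity of the dual, which always holds in DRA, and do not treat non-convex consensus problems.

\subsection{Organization of the Paper}
Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:conv} gives the upper bounds, Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:concl} concludes. The longer proofs are collected in the Appendix.

\textit{Notations:} Elements of $\R^m$ are rows, elements of $\R^n$ are columns, and $\one\in\R^n$ is the all-one vector. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\rho(\cdot)$ for the spectral radius. The letter $K$ denotes a positive constant that depends only on the weight matrices $R$ and $C$, and may change from line to line. In particular, it is independent of $m$, the costs, the step size and the thresholds. A quantity of norm at most $Kt$ is written $O_K(t)$, and $p\asymp q$ means $p/K\le q\le Kp$.

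\section{Problem Statement}\label{sec:problem}
\subsection{Distributed Resource Allocation Problem}
Agent $i\in\{1,\dots,n\}$ has a cost $F_i:\R^m\to\R$, a closed convex set $\mathcal W_i\subseteq\R^m$ and a demand $d_i\in\R^m$. The problem is
\begin{equation}\label{primal}
\min\ \sum_{i=1}^nF_i(w_i)\quad\text{s.t.}\quad\sum_{i=1}^nw_i=\sum_{i=1}^nd_i,\quad w_i\in\mathcal W_i .
\end{equation}
\begin{assumption}\label{as:cost}
Every $F_i$ is $1/L$-strongly convex. Some point in the relative interior of $\mathcal W_1\times\dots\times\mathcal W_n$ satisfies the balance constraint.
\end{assumption}
Let $W^*\in\R^{n\times m}$ be the unique solution and $F^*$ the optimal value.

\subsection{Dual Problem and KKT Residual}
Define
\[
w_i(x)=\argmin_{w\in\mathcal W_i}\{F_i(w)+\ip xw\},\qquad
f_i(x)=\max_{w\in\mathcal W_i}\{\ip x{d_i-w}-F_i(w)\}.
\]
The dual problem is to minimize $f=\sum_if_i$. Each $f_i$ is convex, and its gradient $\nabla f_i(x)=d_i-w_i(x)$ is $L$-Lipschitz.

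For $X\in\R^{n\times m}$ with rows $x_i$, let $G(X)$ have rows $\nabla f_i(x_i)$. Put
\[
B(X,X^\circ)=\sum_i\big(f_i(x_i)-f_i(x_i^\circ)\big)-\ip{G(X^\circ)}{X-X^\circ}.
\]
With $G=G(X)$ and $G^\circ=G(X^\circ)$, the standard inequalities for smooth convex functions~\cite[Thm.~2.1.5]{nesterov} give
\begin{equation}\label{coco}
\frac{\|G-G^\circ\|^2}{2L}\le B(X,X^\circ)\le\ip{G-G^\circ}{X-X^\circ},\qquad
\frac{\|G-G^\circ\|^2}{L}\le\ip{G-G^\circ}{X-X^\circ}.
\end{equation}

We record a consequence of Slater's condition. The set $\sum_i(d_i-\mathcal W_i)$ contains a neighborhood of $0$ in its span $\mathcal S$. Hence $f$ depends only on the projection of its argument onto $\mathcal S$, and $f$ is coercive on $\mathcal S$. The set $\mathcal X^*$ of minimizers is therefore the sum of a nonempty compact set and $\mathcal S^\perp$. For each $t>0$ there is $\mu>0$ such that $f-\min f\ge\mu$ at distance $t$ from $\mathcal X^*$. Convexity then gives $\|\nabla f\|\ge\mu/t$ at all distances at least $t$. Thus
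\begin{equation}\label{wellposed}
\nabla f(x_k)\to0\quad\Longrightarrow\quad\dist(x_k,\mathcal X^*)\to0 .
\end{equation}
For every $x^*\in\mathcal X^*$, the rows of $W^*$ are $w_i(x^*)$.

Suppose that at time $k$ agent $i$ holds the price $x_{i,k}$ and allocates $w_{i,k}=w_i(x_{i,k})$. Local feasibility and local stationarity then hold exactly. The remaining KKT conditions are measured by
\begin{equation}\label{kkt}
\mathcal E_k=\sum_i\Big\|x_{i,k}-\frac1n\sum_jx_{j,k}\Big\|^2+\Big\|\sum_i(w_{i,k}-d_i)\Big\|^2 .
\end{equation}
If $\mathcal W_i=\R^m$ and $F_i$ is differentiable, then $x_{i,k}=-\nabla F_i(w_{i,k})$, and $\mathcal E_k$ is the residual in~\cite[Thm.~4]{xu}.

\subsection{Communication Network}
Prices are mixed by a row-stochastic matrix $R$, and gradient trackers by a column-stochastic matrix $C$.
\begin{assumption}\label{as:net}
There are probability vectors $u,v$ with $u^\top R=u^\top$, $Cv=v$ and $\theta:=u^\top v>0$, such that $\tilde R=R-\one u^\top$ and $\tilde C=C-v\one^\top$ have spectral radius less than one.
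\end{assumption}
These are the network properties used in~\cite{xu}. They hold when the weights have positive diagonals and the graphs of $R$ and $C^\top$ have spanning trees with a common root~\cite{pushpull}.

\section{The Event-triggered Algorithm}\label{sec:alg}
\subsection{Event-triggered Mechanisms}
Agent $i$ holds a price $x_{i,k}$ and a tracker $y_{i,k}$. Their last broadcast values are $\hat x_{i,k}$ and $\hat y_{i,k}$. Both variables are broadcast at time $0$. For $k\ge1$,
\[
\hat x_{i,k}=\begin{cases}x_{i,k},&\|x_{i,k}-\hat x_{i,k-1}\|\ge e^x_{i,k},\\ \hat x_{i,k-1},&\text{otherwise,}\end{cases}
\]
and $\hat y_{i,k}$ follows the same rule with threshold $e^y_{i,k}$. The thresholds are arbitrary nonnegative numbers. The errors $\zeta_k=\hat X_k-X_k$ and $\xi_k=\hat Y_k-Y_k$ have rows of norm at most $e^x_{i,k}$ and $e^y_{i,k}$, respectively.

\subsection{Event-triggered Dual Gradient Tracking}
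Write $G_k=G(X_k)$. Starting from $X_0=0$ and $Y_0=G_0$, ET-DGT with step size $\alpha>0$ is
\begin{equation}\label{alg}
\begin{aligned}
X_{k+1}&=RX_k+(R-I)\zeta_k-\alpha Y_k,\\
Y_{k+1}&=CY_k+(C-I)\xi_k+G_{k+1}-G_k .
\end{aligned}
\end{equation}
This is the form analyzed in~\cite[Eq.~(13)]{xu}. The allocation $W_k$ has rows $w_i(x_{i,k})$. Column stochasticity preserves the identity
\begin{equation}\label{track}
\one^\top Y_k=\one^\top G_k=\sum_i(d_i-w_{i,k})=:g_k .
\end{equation}
The initialization in~\cite{xu} uses $w_{i,0}=0$ in place of $w_i(0)$. In that case \eqref{alg} and~\eqref{track} hold from $k=1$, and our results apply with time counted from there. The two initializations coincide in our examples.

A \emph{trajectory} is any sequence satisfying \eqref{alg} and~\eqref{track} from some time on, with arbitrary errors $\xi_k,\zeta_k$. The lemmas below hold for all trajectories.

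\section{Convergence Analysis}\label{sec:conv}
We bound the residual $r_k$ in terms of the distance $D_k$ to equilibrium, where
\[
r_k^2=\|Y_k\|^2+\frac{\|\tilde X_k\|^2}{\alpha^2},\qquad
D_k^2=\|Y_k\|^2+\min_{x^*\in\mathcal X^*}\frac{\|X_k-\one x^*\|^2}{\alpha^2},
\]
with $\bar x_k=u^\top X_k$ and $\tilde X_k=X_k-\one\bar x_k$. Throughout this section Assumptions~\ref{as:cost} and~\ref{as:net} hold, and
\begin{equation}\label{step}
0<\alpha L\le c_0 .
\end{equation}
The constant $c_0\in(0,1]$ depends only on $R$ and $C$, and is fixed in Appendices~A and~C. By \eqref{track} and the Lipschitz property,
\begin{equation}\label{compare}
\mathcal E_k\le\max\{n,\alpha^2\}\,r_k^2,\qquad\|\nabla f(\bar x_k)\|\le Kr_k .
\end{equation}

We first find one time at which the residual is small, and then show that it cannot grow much afterwards. The second step is the difficult one. On an unbalanced network the price disagreement is proportional to $\alpha g_k$, even under exact communication. It acts as a relative gradient error that does not fade, so we subtract it explicitly.

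\subsection{Supporting Lemmas}
Set $h=\theta\alpha$, $\Delta_k=G_{k+1}-G_k$, and
\[
\delta_k=\|\xi_k\|,\qquad\eta_k=\|\zeta_k\|/\alpha,\qquad\eps_k=\delta_k+\eta_k .
\]
Let $a=(I-\tilde R)^{-1}(v-\theta\one)$ and define
\[
P_k=Y_k-vg_k,\qquad Q_k=\frac{\tilde X_k}\alpha+ag_k,\qquad
Z_k=\begin{bmatrix}P_k\\Q_k\end{bmatrix},\qquad
A=\begin{bmatrix}\tilde C&0\\-(I-\one u^\top)&\tilde R\end{bmatrix}.
\]
The variable $Z_k$ is the deviation from the steady motion that the network would reach if the gradients were frozen.

Since $\rho(A)<1$, the quadratic form $N(Z)=3\sum_{j\ge0}\|A^jZ\|^2$ satisfies $N(Z)\asymp\|Z\|^2$ and $N(AZ)=N(Z)-3\|Z\|^2$. Young's inequality gives
\begin{equation}\label{lyap}
N(AZ+H)\le N(Z)-2\|Z\|^2+K\|H\|^2 .
\end{equation}
Our energy is $V_k=\|g_k\|^2+N(Z_k)$. In the next two lemmas, $\kappa\ge1$ is one sufficiently large constant depending only on $R$ and $C$.

\begin{lemma}\label{lem:energy}
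We have $V_k\asymp r_k^2$ and
\begin{equation}\label{energy}
V_{k+1}+\|Z_k\|^2+\|\Delta_k\|^2\le V_k+\kappa\eps_k^2 .
\end{equation}
\end{lemma}
\begin{proof}Appendix~A.\end{proof}

The second lemma compares a trajectory with an arbitrary matrix of prices, whose rows need not agree. It is essential that $V_{k+1}$ and $\|g^\circ\|^2$ have the same coefficient in~\eqref{descent}.

\begin{lemma}\label{lem:bregman}
Let $X^\circ\in\R^{n\times m}$ and $g^\circ=\one^\top G(X^\circ)$. There is a quantity $\Phi_k(X^\circ)$, determined by $(X_k,Y_k,X^\circ)$, such that
\begin{gather}
V_k\le\Phi_k(X^\circ)\le K\big(B(X_k,X^\circ)/h+V_k+\|g^\circ\|^2\big),\label{size}\\
\Phi_{k+1}(X^\circ)-\Phi_k(X^\circ)\le\|g^\circ\|^2-V_{k+1}-\tfrac12\|g_{k+1}-g^\circ\|^2+\kappa\eps_k^2 .\label{descent}
\end{gather}
Moreover, for all $s<t$,
\begin{equation}\label{forward}
\sum_{\tau=s+1}^t\Big(V_\tau-\|g_s\|^2+\tfrac12\|g_\tau-g_s\|^2\Big)\le\kappa\Big(V_s+\sum_{\tau=s}^{t-1}\eps_\tau^2\Big).
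\end{equation}
\end{lemma}
\begin{proof}Appendix~B.\end{proof}

The third lemma compares two trajectories. It is the source of the difference between the channels: tracker errors enter to first order, and price errors only to second order.

\begin{lemma}\label{lem:two}
Consider two trajectories, the second marked by primes. There are quantities $M_k\ge0$ and $\Omega_k\asymp\|X_k-X_k'\|^2/\alpha^2+\|Y_k-Y_k'\|^2$ such that
\begin{gather}
\Omega_{k+1}+M_k\le\Omega_k+K\|\xi_k-\xi_k'\|\sqrt{\Omega_k}+K\|\xi_k-\xi_k'\|^2+K\|\zeta_k-\zeta_k'\|^2/\alpha^2,\label{two}\\
\Phi_k(X_k')\le K(M_k+V_k').\label{transfer}
\end{gather}
Here $\Phi_k$ is evaluated on the first trajectory.
\end{lemma}
\begin{proof}Appendix~C.\end{proof}

\subsection{Convergence of Dual Problem}
In the next three lemmas, fix $s<k$ and put $T=k-s$. Suppose that $\delta_t\le\delta$ and $\eta_t\le\eta$ for $s\le t<k$, and put $\eps=\delta+\eta$.

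\begin{lemma}\label{lem:good}
We have
\[
D_k^2\le K\Big[D_s^2+\Big(\sum_{t=s}^{k-1}\delta_t\Big)^2+\sum_{t=s}^{k-1}\eta_t^2\Big],\qquad
\min_{s<t\le k}V_t\le K\Big(\frac{D_s^2}{T^2}+\eps^2\Big).
\]
\end{lemma}
\begin{proof}Appendix~D.\end{proof}

Summing \eqref{energy} gives only $V_k\le V_s+\kappa T\eps^2$. The following two estimates remove the factor $T$.

\begin{lemma}\label{lem:free}
We have $V_k\le K\big(V_s+\eta^2+\delta^2\ln(2T)\big)$.
\end{lemma}
\begin{proof}Appendix~E.\end{proof}

\begin{lemma}\label{lem:dim}
We have $V_k\le K2^{16m}(V_s+\eps^2)$.
\end{lemma}
\begin{proof}Appendix~F.\end{proof}

\begin{theorem}[Last-iterate bounds for arbitrary thresholds]\label{thm:dual}
Let Assumptions~\ref{as:cost} and~\ref{as:net} and condition~\eqref{step} hold. Let $0\le s<k$ and $T=k-s$. Suppose that at times $s,\dots,k-1$ all price thresholds are at most $e^x$ and all tracker thresholds are at most $e^y$. Then ET-DGT satisfies
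\begin{align}
r_k^2&\le K\Big[\frac{D_s^2}{T^2}+\frac{(e^x)^2}{\alpha^2}+(e^y)^2\ln(2T)\Big],\label{main1}\\
r_k^2&\le K2^{16m}\Big[\frac{D_s^2}{T^2}+\frac{(e^x)^2}{\alpha^2}+(e^y)^2\Big].\label{main2}
\end{align}
If the price and tracker thresholds are bounded by non-increasing sequences with sums $S_x$ and $S_y$, then for all $k\ge1$,
\begin{equation}\label{main3}
r_k^2\le\frac K{k^2}\Big[D_0^2+\frac{S_x^2}{\alpha^2}+S_y^2\ln(2k)\Big].
\end{equation}
\end{theorem}
\begin{proof}
Take $\delta=\sqrt n\,e^y$ and $\eta=\sqrt n\,e^x/\alpha$. Lemma~\ref{lem:good} provides $t\in(s,k]$ with $V_t\le K(D_s^2/T^2+\eps^2)$. If $t<k$, apply Lemmas~\ref{lem:free} and~\ref{lem:dim} on $[t,k]$. Since $V_k\asymp r_k^2$, this proves \eqref{main1} and~\eqref{main2}.

For \eqref{main3}, take $s=\lfloor k/2\rfloor$. By monotonicity we may use $e^x=2S_x/k$ and $e^y=2S_y/k$. Lemma~\ref{lem:good} gives $D_s^2\le K(D_0^2+S_y^2+S_x^2/\alpha^2)$, and \eqref{main1} finishes the proof.
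\end{proof}

For fixed $\alpha$ and $D_0$, bound \eqref{main1} certifies $\mathcal E_k\le\epsilon$ after $O(\epsilon^{-1/2})$ iterations, and hence after at most that many broadcasts per agent. Constant thresholds $e^x$ of order $\sqrt\epsilon$ and $e^y$ of order $\sqrt{\epsilon/\ln(1/\epsilon)}$ suffice. The bound in~\cite{xu} needs $O(\epsilon^{-1})$ iterations to certify this accuracy at some earlier iterate.

\subsection{Convergence of Primal Problem}
Let $e_k$ be the supremum of all thresholds used at times $t\ge k$. Under Assumption~4 of~\cite{xu}, this is the non-increasing summable sequence $e_k$ of that paper. In the next theorem, the asymptotic constants may depend on the instance and the step size.

\begin{theorem}[Last-iterate rate of ET-DGT]\label{thm:primal}
Let Assumptions~\ref{as:cost} and~\ref{as:net} and condition~\eqref{step} hold, and let $e_k\to0$.
\begin{enumerate}
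\item The allocations converge to $W^*$, and
\begin{align*}
\mathcal E_k+\|\nabla f(\bar x_k)\|^2&=o(k^{-2})+O(e_{\lfloor k/2\rfloor}^2),\\
\Big|\sum_iF_i(w_{i,k})-F^*\Big|&=o(k^{-1})+O(e_{\lfloor k/2\rfloor}),\\
\|W_k-W^*\|^2&=o(k^{-1}+e_{\lfloor k/2\rfloor}).
\end{align*}
\item If $e_k=o(1/k)$, and in particular if $\sum_ke_k<\infty$, these three quantities are $o(k^{-2})$, $o(k^{-1})$ and $o(k^{-1})$.
\item Suppose that, for some $\beta>0$, we have $\beta\dist(x,\mathcal X^*)\le\|\nabla f(x)\|$ whenever $\|\nabla f(x)\|$ is small enough. If $e_k$ decays geometrically, then so do $\mathcal E_k$ and $\|W_k-W^*\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $s$ and let $k\to\infty$ in \eqref{main2}. This gives $\limsup_kr_k^2\le K2^{16m}(1+\alpha^{-2})e_s^2$ for every $s$, so $r_k\to0$. By \eqref{compare} and~\eqref{wellposed}, $\dist(\bar x_k,\mathcal X^*)\to0$. Therefore
\begin{equation}\label{Dto0}
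D_k\le K\big(r_k+\dist(\bar x_k,\mathcal X^*)/\alpha\big)\to0 .
\end{equation}
Now \eqref{main2} with $s=\lfloor k/2\rfloor$ gives $r_k=o(1/k)+O(e_{\lfloor k/2\rfloor})$. The first estimate follows from~\eqref{compare}.

Let $x^*$ be the minimizer nearest to $\bar x_k$. Put $G^*=G(\one x^*)$ and $\mu_k=\ip{G_k-G^*}{X_k-\one x^*}$. Since $\one^\top G^*=0$, inequality \eqref{coco} gives
\[
\mu_k=\ip{g_k}{\bar x_k-x^*}+\ip{G_k-G^*}{\tilde X_k}\le\|g_k\|\dist(\bar x_k,\mathcal X^*)+\frac{\mu_k}2+\frac L2\|\tilde X_k\|^2 .
\]
Thus $\mu_k\le o(1)\,r_k$. The third estimate follows because $\|W_k-W^*\|^2=\|G_k-G^*\|^2\le L\mu_k$.

The minimizing properties of $w_i(x^*)$ and $w_i(x_{i,k})$ give
\[
\ip{x^*}{g_k}\le\sum_iF_i(w_{i,k})-F^*\le\ip{x^*}{g_k}+\mu_k .
\]
Here $g_k\in\mathcal S$, and the projection of $\mathcal X^*$ onto $\mathcal S$ is bounded. The cost error is therefore $O(r_k)$, which completes part~1.

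Part~2 follows because a non-increasing summable sequence is $o(1/k)$.

In part~3, \eqref{compare} and~\eqref{Dto0} give $D_k=O(r_k)$. By \eqref{main2}, there is a constant $\Lambda$ such that $D_{s+T}\le\Lambda(D_s/T+e_s)$ for all large $s$ and all $T\ge1$. Fixing $T\ge2\Lambda$ shows that $D_k$ decays geometrically. Finally, $r_k\le KD_k$ and $\|W_k-W^*\|\le\alpha LD_k$.
\end{proof}

The hypothesis of part~3 follows from the Polyak--\L{}ojasiewicz condition~\cite[Thm.~2]{kns}, which is the condition used in~\cite{xu}. It also holds for quadratic costs with polyhedral local constraints. In that case $\nabla f$ is piecewise affine, so its inverse is locally upper Lipschitz at $0$~\cite{robinson}. In contrast to~\cite[Thm.~2]{xu}, the step size need not depend on $\beta$.

\section{Worst-case Examples}\label{sec:ex}
Both examples use the two-agent network
\begin{equation}\label{star}
R=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&1\\0&0\end{bmatrix}.
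\end{equation}
It satisfies Assumption~\ref{as:net} with $u=v=(1,0)^\top$, and also the graph assumptions of~\cite{xu}. On this network \eqref{alg} gives
\begin{equation}\label{stardyn}
\begin{aligned}
x_{1,t+1}&=x_{1,t}-\alpha y_{1,t},\qquad x_{2,t+1}=x_{2,t}+\hat x_{1,t}-\hat x_{2,t}-\alpha y_{2,t},\\
y_{1,t+1}&=y_{1,t}+\hat y_{2,t}+\nabla f_1(x_{1,t+1})-\nabla f_1(x_{1,t}),\qquad y_{2,t}=g_t-y_{1,t}.
\end{aligned}
\end{equation}

We specify agents through their dual functions. Given a finite convex function $H$ and a nonempty closed convex set $\mathcal Y$, let
\begin{equation}\label{realize}
f_i(x)=\max_{y\in\mathcal Y}\Big\{\ip xy-H(y)-\frac{\|y\|^2}{2L}\Big\}.
\end{equation}
This is the dual function for the data $d_i=\nabla f_i(0)$, $\mathcal W_i=d_i-\mathcal Y$ and $F_i(w)=H(d_i-w)+\|d_i-w\|^2/(2L)$. These data satisfy $w_i(0)=0$. We call an agent \emph{idle} if $\mathcal Y=\{0\}$, so that $f_i$ is constant.

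\subsection{The Exponent and the Price Threshold}
\begin{theorem}\label{thm:ex1}
Let $0<\alpha L\le1$ and $p>1$. On the network~\eqref{star} there is an instance with $m=1$, satisfying Assumption~\ref{as:cost}, with the following properties.
\begin{enumerate}
\item For all thresholds, $\liminf_kk^{2p/(p-1)}\mathcal E_k>0$.
\item If both agents use the same positive non-increasing price threshold $e_k^x$, then $\limsup_k\mathcal E_k/(e^x_k)^2>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let agent~2 be idle. For agent~1 take $\mathcal Y=\R$ and $H(y)=y+\frac p{p+1}|y|^{1+1/p}$. Then $y=f_1'(x)$ solves $x-1=\operatorname{sign}(y)|y|^{1/p}+y/L$. By \eqref{stardyn}, $y_{2,k}=0$ for all $k$, and agent~1 performs exact gradient descent.

Put $z_k=1-x_{1,k}$, so that $z_0=1$. If $z_k>0$, then $0<|g_k|<Lz_k$ and $z_{k+1}=z_k-\alpha|g_k|\in(0,z_k)$. Hence $z_k$ decreases strictly to $0$, and $|g_k|/z_k^p\to1$. It follows that $z_{k+1}^{1-p}-z_k^{1-p}\to\alpha(p-1)$. Thus $k^{p/(p-1)}|g_k|$ has a positive limit, which proves part~1.

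For part~2, induction gives $\hat x_{2,k}=x_{2,k}$ and $x_{2,k+1}=\hat x_{1,k}$. Indeed, a jump of $\hat x_1$ at time $k$ has size at least $e^x_k\ge e^x_{k+1}$, so it triggers agent~2 at time $k+1$. At each price broadcast of agent~1 at a time $k\ge1$, we therefore have $|x_{1,k}-x_{2,k}|\ge e^x_k$. This proves the claim if there are infinitely many broadcasts. Otherwise $x_{2,k}$ is eventually a constant smaller than $1$, while $x_{1,k}\to1$, and the claim holds again.
\end{proof}

Letting $p$ grow shows that the exponent $2$ in Theorem~\ref{thm:primal} cannot be increased. Part~2 shows that, for a common non-increasing threshold, the condition $e_k\to0$ is necessary as well as sufficient for $\mathcal E_k\to0$ on all instances.

\subsection{The Logarithm in the Tracker Channel}
\begin{theorem}\label{thm:ex2}
Fix $\alpha,L>0$ and let $k$ be sufficiently large. On the network~\eqref{star}, let the tracker threshold of agent~2 satisfy
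\[
2e\ge e^y_{2,0}>e^y_{2,1}>\dots>e^y_{2,k}=e>0,
\]
and let all price thresholds lie in $[0,2e]$. Then there is an instance satisfying Assumption~\ref{as:cost}, with $m=1+\lfloor(\ln k)/20\rfloor$, such that
\[
D_0\le5ke,\qquad\mathcal E_k\ge\frac{e^2\ln k}{80}.
\]
\end{theorem}
\begin{proof}Appendix~G.\end{proof}

For this instance and $s=0$, the first two terms of \eqref{main1} are $O(e^2)$. The logarithm in the third term is therefore necessary, even if prices are sent at every step.

As a special case, let every threshold at time $t$ equal $2^{-t/k}/(3k)$. These thresholds are geometric, their sum is at most $1$, and $e=1/(6k)$ gives $D_0\le1$. Now fix $\alpha$ and $L$ satisfying~\eqref{step}, and consider all dimensions, all instances on~\eqref{star} with $D_0\le1$, and all non-increasing thresholds with sum at most $1$. By \eqref{main3} and Theorem~\ref{thm:ex2}, the worst value of $\mathcal E_k$ is $\Theta(k^{-2}\ln k)$.

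\section{Conclusion}\label{sec:concl}
With non-increasing summable thresholds, the squared KKT residual of ET-DGT is $o(1/k^2)$ at the last iterate on every instance, including instances with local constraints and nonsmooth costs. Vanishing thresholds already ensure convergence. Uniformly in the dimension, the tracker channel costs one logarithm and the price channel costs none. Our lower bounds concern ET-DGT, not all distributed algorithms. We have not optimized the dependence on the network, and we have not bounded the fraction of iterations at which agents transmit.

\section{APPENDIX}
\subsection{Proof of Lemma~\ref{lem:energy}}
The triple $(g_k,P_k,Q_k)$ and the pair $(Y_k,\tilde X_k/\alpha)$ are linear functions of each other, with coefficients depending only on the network. Hence $V_k\asymp r_k^2$.

From $(I-\tilde R)a=v-\theta\one$ and $u^\top\tilde R=0$ we get $u^\top a=0$, and so $(I-R)a=v-\theta\one$. Substitute $Y_k=P_k+vg_k$ and $\tilde X_k=\alpha(Q_k-ag_k)$ into \eqref{alg}. This gives
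\begin{align*}
P_{k+1}&=\tilde CP_k+(I-v\one^\top)\Delta_k+(C-I)\xi_k,\\
Q_{k+1}&=\tilde RQ_k-(I-\one u^\top)P_k+a\one^\top\Delta_k+(R-I)\zeta_k/\alpha,\\
X_{k+1}-X_k&=-h\one g_k+\alpha\big((R-I)Q_k-P_k\big)+(R-I)\zeta_k .
\end{align*}
In particular,
\begin{equation}\label{motion}
Z_{k+1}=AZ_k+O_K(\|\Delta_k\|+\eps_k),\qquad\bar x_{k+1}-\bar x_k=-hg_k+O_K(h\|Z_k\|).
\end{equation}
By \eqref{coco} and $\one^\top\Delta_k=g_{k+1}-g_k$,
\[
\frac{\|\Delta_k\|^2}L\le\ip{\Delta_k}{X_{k+1}-X_k}\le-h\ip{g_{k+1}-g_k}{g_k}+Kh\|\Delta_k\|(\|Z_k\|+\eps_k).
\]
Expanding $\|g_{k+1}\|^2$ and using Young's inequality, we obtain
\[
\|g_{k+1}\|^2-\|g_k\|^2\le-\Big(\frac2{hL}-K\Big)\|\Delta_k\|^2+\|Z_k\|^2+\eps_k^2 .
\]
By \eqref{lyap} and~\eqref{motion},
\[
N(Z_{k+1})-N(Z_k)\le-2\|Z_k\|^2+K(\|\Delta_k\|^2+\eps_k^2).
\]
Add the last two inequalities, and choose $c_0$ so small that the coefficient of $\|\Delta_k\|^2$ is at most $-1$. This proves~\eqref{energy}.

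\subsection{Proof of Lemma~\ref{lem:bregman}}
Write $G^\circ=G(X^\circ)$ and $B_k=B(X_k,X^\circ)$. Define
\[
\Xi_k=\tilde X_k+\alpha ag^\circ=\alpha\big(Q_k-a(g_k-g^\circ)\big),\qquad U_k=B_k-\ip{G_k-G^\circ}{\Xi_k},
\]
and
\[
\Phi_k(X^\circ)=\frac2hU_k+K_0(V_k+\|g^\circ\|^2),
\]
where the network constant $K_0$ is chosen below.

\textbf{Step 1: Size.} By Young's inequality and \eqref{coco}, $|U_k-B_k|\le B_k/2+L\|\Xi_k\|^2$. Since $\alpha L\le1$, we also have $L\|\Xi_k\|^2/h\le K(V_k+\|g^\circ\|^2)$. Thus \eqref{size} holds once $K_0$ is large enough.

\textbf{Step 2: Decrease.} Convexity gives $B_{k+1}-B_k\le\ip{G_{k+1}-G^\circ}{X_{k+1}-X_k}$. Insert
\[
X_{k+1}-X_k=\one(\bar x_{k+1}-\bar x_k)+\Xi_{k+1}-\Xi_k
\]
and put $p=g_{k+1}-g^\circ$. The terms containing $\Xi_{k+1}$ cancel, leaving
\[
U_{k+1}-U_k\le\ip p{\bar x_{k+1}-\bar x_k}-\ip{\Delta_k}{\Xi_k}.
\]
Let $\omega=\|Z_k\|+\|\Delta_k\|$. By \eqref{motion}, $\bar x_{k+1}-\bar x_k=-hg_{k+1}+O_K(h\omega)$. By definition, $\Xi_k=O_K(h(\omega+\|p\|))$. Hence
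\begin{align*}
\frac2h(U_{k+1}-U_k)&\le-2\ip p{g_{k+1}}+\tfrac12\|p\|^2+K\omega^2\\
&=\|g^\circ\|^2-\|g_{k+1}\|^2-\tfrac12\|p\|^2+K\omega^2\\
&\le\|g^\circ\|^2-V_{k+1}-\tfrac12\|p\|^2+K(\omega^2+\eps_k^2).
\end{align*}
The last line uses $N(Z_{k+1})\le K(\omega^2+\eps_k^2)$, which follows from \eqref{motion}. For $K_0$ large enough, adding $K_0$ times \eqref{energy} cancels the term $K\omega^2$. This proves \eqref{descent}, after enlarging $\kappa$.

\textbf{Step 3: Summation.} Take $X^\circ=X_s$ and sum \eqref{descent} from $s$ to $t-1$. By \eqref{size}, $\Phi_s(X_s)\le KV_s$ and $\Phi_t(X_s)\ge0$. A final enlargement of $\kappa$ gives~\eqref{forward}.

\subsection{Proof of Lemma~\ref{lem:two}}
A check denotes a difference between the trajectories, as in $\check X_k=X_k-X_k'$. Put
\[
S_k=\check Y_k-\check G_k,\qquad\Theta_k=\begin{bmatrix}S_k\\(I-\one u^\top)\check X_k/\alpha\end{bmatrix}.
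\]
Then $\one^\top S_k=0$ and $S_{k+1}-S_k=(C-I)(\check Y_k+\check\xi_k)$. Substituting $\check Y_k=S_k+\check G_k$ gives
\[
\Theta_{k+1}=A\Theta_k+O_K\big(\|\check G_k\|+\|\check\xi_k\|+\|\check\zeta_k\|/\alpha\big).
\]
By \eqref{lyap},
\begin{equation}\label{fast}
N(\Theta_{k+1})\le N(\Theta_k)-2\|\Theta_k\|^2+K\big(\|\check G_k\|^2+\|\check\xi_k\|^2+\|\check\zeta_k\|^2/\alpha^2\big).
\end{equation}

Let $b^\top=(u-\theta\one)^\top(I-\tilde C)^{-1}$. Since $\tilde Cv=0$, we have $b^\top v=0$, and so $b^\top(I-C)=(u-\theta\one)^\top$. The corrected average $c_k=(u^\top\check X_k-\alpha b^\top S_k)/h$ therefore satisfies
\[
c_{k+1}=c_k-\check g_k+\theta^{-1}(u-\theta\one)^\top\check\xi_k,\qquad\one c_k=\check X_k/h+O_K(\|\Theta_k\|).
\]
Price errors do not appear in this recursion. Using $\ip{\check g_k}{c_k}=\ip{\check G_k}{\one c_k}$ and Young's inequality, we get
\begin{equation}\label{slow}
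\|c_{k+1}\|^2\le\|c_k\|^2-\frac2h\ip{\check G_k}{\check X_k}+\|\Theta_k\|^2+K\big(\|\check G_k\|^2+\|\check\xi_k\|\|c_k\|+\|\check\xi_k\|^2\big).
\end{equation}

Define
\[
\Omega_k=\|c_k\|^2+N(\Theta_k),\qquad M_k=\ip{\check G_k}{\check X_k}/h+\|\Theta_k\|^2 .
\]
Add \eqref{fast} and~\eqref{slow}. By \eqref{coco}, for small $c_0$ the terms $K\|\check G_k\|^2$ total at most $\ip{\check G_k}{\check X_k}/h$. This proves~\eqref{two}.

By construction, $\Omega_k\asymp\|\check X_k\|^2/\alpha^2+\|S_k\|^2$. Since $\|\check G_k\|\le\|\check X_k\|/\alpha$, we may replace $S_k$ by $\check Y_k$ in this equivalence.

Finally, \eqref{coco} gives $B(X_k,X_k')\le hM_k$ and $\|\check G_k\|^2\le M_k$. Therefore
\[
V_k\le K(V_k'+\|\Theta_k\|^2+\|\check G_k\|^2)\le K(V_k'+M_k),
\]
and \eqref{transfer} follows from~\eqref{size}.

\subsection{Proof of Lemma~\ref{lem:good}}
Let $x^*$ attain the minimum in $D_s$. Apply Lemma~\ref{lem:two} with the constant trajectory $X'_t=\one x^*$, $Y'_t=0$, which has zero errors and $V'_t=0$. Let $\bar\Omega=\max_{s\le t\le k}\Omega_t$. Summing \eqref{two} gives, for $s\le t\le k$,
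\[
\Omega_t+\sum_{\tau=s}^{t-1}M_\tau\le KD_s^2+K\bar\Omega^{1/2}\sum_{\tau=s}^{k-1}\delta_\tau+K\sum_{\tau=s}^{k-1}(\delta_\tau^2+\eta_\tau^2).
\]
Maximizing over $t$ and using Young's inequality, we obtain
\[
\bar\Omega+\sum_{\tau=s}^{k-1}M_\tau\le K\Big[D_s^2+\Big(\sum_{\tau=s}^{k-1}\delta_\tau\Big)^2+\sum_{\tau=s}^{k-1}\eta_\tau^2\Big].
\]
This proves the bound on $D_k$.

By \eqref{transfer}, some $t\in[s,s+\lfloor T/2\rfloor]$ satisfies $\Phi_t(\one x^*)\le K(D_s^2/T+T\eps^2)$. For this reference $g^\circ=0$, so \eqref{descent} gives
\[
\sum_{\tau=t+1}^kV_\tau\le\Phi_t(\one x^*)+\kappa T\eps^2 .
\]
The sum has at least $T/2$ terms, and the second bound follows.

\subsection{Proof of Lemma~\ref{lem:free}}
For $s\le t<k$ define
\[
\sigma_t=\inf_{X^\circ}\Big\{\|g^\circ\|^2+\frac{8\,\Phi_t(X^\circ)}{k-t}\Big\}.
\]
The choice $X^\circ=X_s$ shows that $\sigma_s\le KV_s$. We propagate this bound towards time $k$.

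Suppose that $\lambda=k-t\ge4$. Put $q=\lfloor\lambda/4\rfloor\ge\lambda/8$ and $\mathcal I=\{t+q+1,\dots,t+2q\}$. Every $\tau\in\mathcal I$ satisfies $\lambda/2\le k-\tau\le3\lambda/4$. Let the primed trajectory start from $(X_t,Y_t)$ at time $t$, with the same tracker errors $\xi'_\tau=\xi_\tau$ and with $\zeta'_\tau=0$.

\textbf{Step 1: The trajectory without price errors.} Fix $X^\circ$ and put $\sigma=\|g^\circ\|^2+8\Phi_t(X^\circ)/\lambda$. We claim that
\begin{equation}\label{shadow}
\frac1q\sum_{\tau\in\mathcal I}V'_\tau\le\Big(1+\frac\kappa q\Big)\sigma+2\kappa\delta^2 .
\end{equation}
Suppose first that $V'_\tau>\|g^\circ\|^2$ for all $\tau\in(t,t+q]$. The two trajectories have the same $\Phi_t(X^\circ)$. Sum \eqref{descent} along the primed one and discard the first $q$ terms, which are positive. This gives
\[
\sum_{\tau\in\mathcal I}(V'_\tau-\|g^\circ\|^2)\le\Phi_t(X^\circ)+2\kappa q\delta^2 .
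\]
Otherwise, let $t'$ be the last time in $(t,t+q]$ with $V'_{t'}\le\|g^\circ\|^2$. Then $\|g'_{t'}\|^2\le\|g^\circ\|^2\le\sigma$, and \eqref{forward} gives
\[
\sum_{\tau\in\mathcal I}(V'_\tau-\|g^\circ\|^2)\le\sum_{\tau=t'+1}^{t+2q}(V'_\tau-\|g^\circ\|^2)\le\kappa\sigma+2\kappa q\delta^2 .
\]
Both cases imply \eqref{shadow}. Taking the infimum over $X^\circ$, we may replace $\sigma$ by $\sigma_t$ there.

\textbf{Step 2: Return to the original trajectory.} Since $\Omega_t=0$ and the tracker errors agree, summing \eqref{two} gives $\sum_{\tau\in\mathcal I}M_\tau\le Kq\eta^2$. For $\tau\in\mathcal I$, use the reference $X^\circ=X'_\tau$ in $\sigma_\tau$. By \eqref{transfer},
\[
\sigma_\tau\le V'_\tau+\frac K\lambda(M_\tau+V'_\tau).
\]
Average over $\mathcal I$ and apply \eqref{shadow}. Some $\tau\in\mathcal I$ then satisfies
\begin{equation}\label{recur}
\sigma_\tau\le\Big(1+\frac K\lambda\Big)\sigma_t+K\delta^2+\frac{K\eta^2}\lambda .
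\end{equation}

\textbf{Step 3: Iteration.} Start at $t=s$ and apply \eqref{recur} as long as $k-t\ge4$. The values of $\lambda$ used are at least $4$, and each is at most $3/4$ of its predecessor. There are thus at most $\log_{4/3}T$ of them, and their reciprocals sum to at most $1$. We reach a time $t$ with $1\le k-t\le3$ and
\[
\sigma_t\le K\big(V_s+\eta^2+\delta^2\ln(2T)\big).
\]
At this time $V_t\le\sigma_t$ by \eqref{size}, and $V_k\le V_t+3\kappa\eps^2$ by \eqref{energy}.

\subsection{Proof of Lemma~\ref{lem:dim}}
If $\eps=0$, the claim follows from \eqref{energy}. Otherwise let $\nu_j=4^j\max\{V_s,K_1\eps^2\}$, where the network constant $K_1\ge\kappa$ is chosen below. The constants $K$ in Steps~1--3 do not depend on $K_1$. Put $J=8m+1$. It suffices to show that $V_k\le\nu_{J+1}$, so assume the contrary.

For $1\le j\le J+1$, let $t_j$ be the last time in $[s,k]$ with $V_{t_j}\le\nu_j$. Then $t_j<k$, and \eqref{energy} gives
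\begin{equation}\label{levels}
\tfrac34\nu_j\le\nu_j-\kappa\eps^2<V_{t_j}\le\nu_j<V_\tau\qquad(t_j<\tau\le k).
\end{equation}
In particular, $t_1<\dots<t_{J+1}$. Write $g^j=g_{t_j}$.

\textbf{Step 1: The motion after $t_i$ is nearly straight.} Let $i<j$ and $\lambda=t_j-t_i$. By \eqref{levels}, $V_{t_j}-V_{t_i}\ge\nu_j/2$. Summing \eqref{energy} therefore gives
\begin{equation}\label{long}
\nu_j\le2\kappa\lambda\eps^2,\qquad\sum_{\tau=t_i}^{t_j-1}\|Z_\tau\|^2\le\kappa\lambda\eps^2 .
\end{equation}
For $t_i<\tau\le k$ we have $V_\tau-\|g^i\|^2\ge N(Z_{t_i})$. Hence \eqref{forward} and~\eqref{long} give
\begin{equation}\label{aligned}
\lambda N(Z_{t_i})+\frac12\sum_{\tau=t_i+1}^{t_j}\|g_\tau-g^i\|^2\le K\lambda\eps^2 .
\end{equation}
By \eqref{motion}, \eqref{long}, \eqref{aligned} and the Cauchy--Schwarz inequality,
\begin{equation}\label{straight}
\bar x_{t_j}-\bar x_{t_i}=-h\lambda\big(g^i+O_K(\eps)\big).
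\end{equation}
Moreover, \eqref{levels} and~\eqref{aligned} give $\|g^i\|^2\ge\nu_i-K\eps^2$ for $i\le J$. For large $K_1$, it follows that
\[
\tfrac45\sqrt{\nu_i}\le\|g^i\|\le\sqrt{\nu_i}\qquad(1\le i\le J).
\]

\textbf{Step 2: Convexity separates the directions.} Let $i<j\le J$. By \eqref{coco}, Young's inequality and \eqref{long},
\begin{align*}
\ip{g^j-g^i}{\bar x_{t_j}-\bar x_{t_i}}&\ge\frac1L\|G_{t_j}-G_{t_i}\|^2-\ip{G_{t_j}-G_{t_i}}{\tilde X_{t_j}-\tilde X_{t_i}}\\
&\ge-\frac L4\|\tilde X_{t_j}-\tilde X_{t_i}\|^2\ge-Kh\nu_j\ge-Kh\lambda\eps^2 .
\end{align*}
Insert \eqref{straight}, and note that $\|g^i\|\le\|g^j\|$ and $\eps\le\|g^j\|$. We obtain $\ip{g^i}{g^j}\le\|g^i\|^2+K\eps\|g^j\|$. Let $\Gamma$ be the Gram matrix of the $J$ unit vectors $g^j/\|g^j\|$. For large $K_1$,
\[
\Gamma_{ij}\le\frac{\|g^i\|}{\|g^j\|}+\frac{K\eps}{\|g^i\|}\le\frac54\,2^{i-j}+\frac14\,2^{-i}\qquad(i<j).
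\]

\textbf{Step 3: Counting.} For each $j$, these upper bounds sum over $i<j$ to at most $3/2$. The positive entries of $\Gamma$ therefore total at most $4J$. The sum of all entries is nonnegative, so
\[
\sum_{i,j}\Gamma_{ij}^2\le\sum_{i,j}|\Gamma_{ij}|\le8J .
\]
On the other hand, $\Gamma$ has trace $J$ and rank at most $m$, so $\sum_{i,j}\Gamma_{ij}^2\ge J^2/m$. Thus $J\le8m$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:ex2}}
Write $e_t=e^y_{2,t}$ and $J=\lfloor(\ln k)/20\rfloor$. Put $T_j=64^{J-j}\lceil\sqrt k\,\rceil$ for $1\le j\le J$, and $T_0=k-\sum_{j=1}^{J-1}T_j$. Since $64^J\le k^{1/4}$, we have $T_0\ge64T_1$ for large $k$. Let $k_0=0$ and $k_{j+1}=k_j+T_j$, so that $k_J=k$.

\textbf{Step 1: The gradients.} For $0\le j<J$ put
\[
q_j=\tfrac12\big((e_{k_{j+1}}/e)^2-\tfrac14\big)\in[\tfrac38,2].
\]
Let $b_0,\dots,b_J$ be an orthonormal basis of $\R^m$. Define $\gamma_0=2b_0$ and
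\[
\gamma_{j+1}=\big(1-q_j/\|\gamma_j\|^2\big)\gamma_j+\beta_jb_{j+1},
\]
where $\beta_j>0$ is chosen so that $\|\gamma_{j+1}\|^2=\|\gamma_j\|^2+1/4$. Then
\begin{equation}\label{gam}
\|\gamma_j\|^2=4+j/4,\qquad\ip{\gamma_j-\gamma_{j+1}}{\gamma_j}=q_j,\qquad e\|\gamma_{j+1}-\gamma_j\|=e_{k_{j+1}} .
\end{equation}
For fixed $i$, the numbers $\ip{\gamma_i}{\gamma_j}$, $j\ge i$, are positive and decreasing. Each decrement is at most $2$.

\textbf{Step 2: The instance.} Let $z(t)$ be the polygonal path with $z(0)=0$ and velocity $-\gamma_j$ on $I_j=[k_j,k_{j+1}]$, $0\le j\le J$. Let $\ell_j$ be affine functions with gradients $\gamma_j$, such that $\ell_{j+1}$ and $\ell_j$ agree at $z(k_j+T_j/2)$ for $j<J$. Abbreviate $\ell_j(z(t))$ to $\ell_j(t)$.

On $I_j$, the difference $\ell_{j+1}-\ell_j$ rises from $-q_jT_j/2$ to $q_jT_j/2$. Define $\Lambda=\max\{\ell_j,\ell_{j+1}\}$ on $I_j$ for $j<J$, and $\Lambda=\ell_J$ on $I_J$. This function is continuous, satisfies $\Lambda(k_j)=\ell_j(k_j)$, and decreases at rate at least $2$.

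On $I_i$, the derivative of $\ell_j-\Lambda$ is $\ip{\gamma_{i'}-\gamma_j}{\gamma_i}$ with $i'\in\{i,i+1\}$. If $j\ge i+2$, it is nonnegative. Hence, for $j\ge1$,
\[
\ell_j-\Lambda\le-q_{j-1}T_{j-1}/2\le-T_J/8\quad\text{on }[0,k_{j-1}].
\]
If $j=i-l$ with $l\ge1$, the derivative is at most $\|\gamma_i\|^2-\ip{\gamma_j}{\gamma_i}\le3l$. Hence, for $j<J$,
\[
\ell_j-\Lambda\le-\tfrac3{16}T_j+T_j\sum_{l\ge1}3l\,64^{-l}\le-T_J/8\quad\text{on }[k_{j+1},k_{J+1}].
\]

Let $\psi$ be the maximum of $\ell_0,\dots,\ell_J$, the constant $\Lambda(k_{J+1})$, and the functions $\pm\ip{b_j}{\cdot}-M$. Choose $M$ so large that the last functions lie below that constant on the whole path. For $t\in I_j$ with $j<J$, every piece of $\psi$ other than $\ell_j$ and $\ell_{j+1}$ is then at least $T_J/8$ below the maximum at $z(t)$. At $z(k_j)$, $j\le J$, the same is true of every piece other than $\ell_j$. The endpoint $z(k_{J+1})$ minimizes $\psi$.

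Let agent~1 be idle, and let $f_2$ be the Moreau envelope
\[
f_2(x)=\min_{x'}\Big\{\alpha e^2\psi\Big(\frac{x'}{\alpha e}\Big)+\frac L2\|x-x'\|^2\Big\}.
\]
By conjugacy, $f_2$ has the form \eqref{realize}, where $H$ is polyhedral and $\mathcal Y$ is $e$ times the convex hull of the slopes of $\psi$. Since $0$ is interior to $\mathcal Y$, Assumption~\ref{as:cost} holds. The minimizer $x'$ in the envelope satisfies
\begin{equation}\label{prox}
\nabla f_2(x)\in e\,\partial\psi\Big(\frac{x'}{\alpha e}\Big),\qquad\|x-x'\|\le\frac{e\|\gamma_J\|}L .
\end{equation}

\textbf{Step 3: The execution.} Set $z(-1)=0$. We show by induction on $t\le k$ that
\[
x_{1,t}=\alpha e\,z(t-1),\qquad\|y_{2,t}\|\le2e,\qquad y_{1,t}=e\gamma_j\ \text{ if }k_j<t\le k_{j+1}.
\]
Initially $x_{1,0}=x_{2,0}=y_{1,0}=0$. If the claims hold before time $t\ge1$, then \eqref{stardyn} gives the formula for $x_{1,t}$. It also gives
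\[
x_{2,t}=x_{1,t-1}+\zeta_{1,t-1}-\zeta_{2,t-1}-\alpha y_{2,t-1},
\]
so that $\|x_{2,t}/(\alpha e)-z(t)\|\le2\|\gamma_J\|+4/\alpha+2$. This bound is trivial for $t=0$.

All slopes of $\psi$ have norm at most $\|\gamma_J\|=O(\sqrt{\ln k})$. By \eqref{prox}, moving from $z(t)$ or $z(t-1)$ to the point $x'/(\alpha e)$ associated with $x_{2,t}$ changes each piece by $O(\ln k)$. The implied constant depends only on $\alpha$ and $L$, so for large $k$ the change is less than $T_J/16$. Consequently, $\nabla f_2(x_{2,t})$ lies on the segment $[e\gamma_j,e\gamma_{j+1}]$ when $t\in I_j$ and $j<J$. It equals $e\gamma_j$ when $t\in\{k_j,k_j+1\}$.

Now use $y_{2,t}=\nabla f_2(x_{2,t})-y_{1,t}$ and $y_{1,t+1}=y_{1,t}+\hat y_{2,t}$. At time $0$, agent~2 broadcasts $e\gamma_0$, which has norm $2e\ge e_0$. For each $j<J$ the rule then acts as follows.
\begin{itemize}
\item At $t=k_j+1$ we have $y_{1,t}=e\gamma_j$ and $y_{2,t}=0$. The previous broadcast has norm at least $e_{k_j}>e_t$, so agent~2 broadcasts $0$.
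\item For $k_j+1<t<k_{j+1}$, \eqref{gam} gives $\|y_{2,t}\|\le e_{k_{j+1}}<e_t$. Agent~2 is silent, and $y_{1,t}$ remains $e\gamma_j$.
\item At $t=k_{j+1}$, the tracker $y_{2,t}=e(\gamma_{j+1}-\gamma_j)$ has norm exactly $e_t$, and it is broadcast.
\end{itemize}
This completes the induction.

At time $k=k_J$ we have $g_k=e\gamma_J$. Thus $\mathcal E_k\ge e^2(4+J/4)\ge e^2(\ln k)/80$. The point $x^*=\alpha e\,z(k_{J+1})$ minimizes $f$, and
\[
\|x^*\|\le\alpha ek\sum_{j\ge0}64^{-j}(2+j)\le3\alpha ek .
\]
Hence $D_0^2\le4e^2+18e^2k^2\le25e^2k^2$.

\end{document}
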